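# A short proof of second-order necessary conditions with the envelope-like effect in nonsmooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonsmooth vector optimization; Second-order necessary condition; Weak solution; Set-valued directional derivative; Directional metric subregularity

**Abstract.** We give a short proof of second-order necessary conditions for local weak solutions of a vector problem with generalized inequality, equality and set constraints. The data are strictly differentiable at the solution. The ordering cone and the convex set in the inequality constraint have interior points. The equality constraint is directionally metrically subregular with respect to the set constraint. The multiplier rule holds on convex sets of second-order derivative values and adjacent vectors, in both the parabolic and the asymptotic case, and it shows the envelope-like effect. It follows from one separation of two convex sets, in normed spaces that need not be complete.

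## 1. Introduction

Second-order multiplier rules for problems with non-polyhedral constraints contain a term that measures the curvature of the constraint set. For data that are not twice differentiable, the Hessian must also be replaced, for example by a set of limits of difference quotients. This note concerns rules with both features for the problem

$$\min f(x),\quad \text{s.t. } x\in S,\quad g(x)\in -K,\quad h(x)=0. \tag{P}$$

Here $f:X\to Y$, $g:X\to Z$ and $h:X\to W$ act between real normed spaces, $S\subset X$, the set $K\subset Z$ is convex, and $Y$ is ordered by a closed convex cone $C$.

The curvature term was discovered by Kawasaki [8], who called it the envelope-like effect. Cominetti [2] treated it through second-order tangent sets. Penot [11] worked with asymptotic second-order cones and directional regularity. Nonsmooth versions are due to Páles–Zeidan [10] for scalar problems, and to Gutiérrez–Jiménez–Novo [5] and Khanh–Tuan [9] for vector problems. Tuan [12] obtained such conditions for (P) with strictly differentiable data, using both parabolic and asymptotic set-valued derivatives. His second-order necessary condition is the result we address.

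The usual proof first linearizes the equality constraint exactly and then dualizes the resulting convex system. For instance, Huy–Kien–Lee–Tuyen [6], following [10], use a second-order Lyusternik theorem, a structure lemma for second-order variations, the Dubovitskii–Milyutin lemma, a duality formula for surjective operators, and a case distinction. For smooth finite-dimensional problems, Gfrerer–Ye–Zhou [4] transfer directional subregularity to the linearized system before dualizing.

We do not solve the linearized equation. A residual $b$ in it can be removed at the cost of moving $(f,g)$ by at most a constant times $\|b\|$, so the residuals that can be afforded describe an open convex set. Separating from this set gives all the multipliers and their properties at once. Trading a residual for a Lipschitz error is the exact penalization idea of Ioffe [7] and Clarke [1]. Our contribution is its use here to remove the tangent-set calculus, the theorems of the alternative and the open mapping theorem from the proof.

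Only the opening pages of [12] were available to us. Theorem 4.1 is therefore our formulation of the result announced there, including the definition of the derivative and the regularity assumption on $h$. We have not compared it with the printed statement. Some assumption on $h$ is unavoidable (Remark 4.1), and Corollary 4.1 covers the usual alternatives to ours. The first-order conditions for steady maps and the sufficient conditions of [12] are separate results and are not treated.

Section 2 contains the tangent sets and one observation on convex sets. Section 3 contains the derivatives and the estimate for removing a residual. The necessary conditions are proved in Section 4.

## 2. Preliminaries and an auxiliary result

We write $B(x,r)$ for an open ball, $C^*$ for the positive polar of $C$, and $\operatorname{cone}M=\{\beta m:\beta\ge0,\ m\in M\}$. For convex $M$ and $x\in M$, the normal cone is $N(M,x)=\{x^*:\langle x^*,m-x\rangle\le0\ \forall m\in M\}$. By convention $\sup\emptyset=-\infty$.

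A *scale* is a sequence $(t_k,s_k)$ of pairs of positive numbers with $t_k\to0$ and $s_k/t_k\to0$. Throughout, $\Sigma$ is a nonempty family of scales.

**Definition 2.1.** Let $M$ be a subset of a normed space, $x\in M$, and $u$ a vector.

(a) The contingent cone $T(M,x)$ consists of those $v$ for which $\operatorname{dist}(x+t_kv,M)=o(t_k)$ for some $t_k\to0^+$.

(b) The second-order adjacent set $A^2_\Sigma(M,x,u)$ consists of those $v$ such that, for every scale in $\Sigma$ and *some* $v_k\to v$, one has $x+t_ku+s_kv_k\in M$ for large $k$.

(c) The second-order interior tangent set $IT^2_\Sigma(M,x,u)$ is defined in the same way, with *every* $v_k\to v$.

For $\gamma\in\{0,1\}$, let $\Sigma_\gamma$ be the family of scales with $t_k^2/(2s_k)\to\gamma$. Putting $s_k=\frac12t_kr_k$ shows that $\Sigma=\Sigma_\gamma$ gives the sets $A^2_\gamma$ and $IT^2_\gamma$ of [12]. The parabolic case is $\gamma=1$ and the asymptotic case is $\gamma=0$.

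If $M$ is convex, so is $A^2_\Sigma(M,x,u)$. In that case $\operatorname{dist}(x+tu,M)/t$ is nondecreasing in $t>0$, and hence

$$\operatorname{dist}(x+tu,M)=o(t)\quad\text{for } u\in T(M,x). \tag{2.1}$$

The following is a quantitative form of a known invariance of second-order tangent sets (cf. [2,10]).

**Proposition 2.1.** *Let $M$ be convex, $x,m\in M$, $a\in A^2_\Sigma(M,x,u)$, $\alpha>0$ and $\beta\ge0$. Then*

$$e:=a+\alpha(m-x)-\beta u\in A^2_\Sigma(M,x,u).$$

*If $B(m,\delta)\subset M$ and $0<r<\alpha\delta$, then along every scale in $\Sigma$ one has $x+t_ku+s_kB(e,r)\subset M$ for large $k$.*

**Proof.** Assume $x=0$. Take $m_k=t_ku+s_ka_k\in M$ with $a_k\to a$, and put $\theta_k=1-\alpha s_k-\beta s_k/t_k$. Since $M$ is convex and contains $0$, we have $\theta_km_k+\alpha s_kM\subset M$ for large $k$. Both claims now follow from

$$\theta_km_k+\alpha s_km=t_ku+s_ke+o(s_k).\qquad\square$$

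## 3. Set-valued directional derivatives

A map $F$ is *strictly differentiable* at $x_0$, with bounded linear derivative $F'=F'(x_0)$, if

$$F(x)-F(\tilde x)-F'(x-\tilde x)=o(\|x-\tilde x\|)\quad\text{as } x,\tilde x\to x_0.$$

Such a map is Lipschitz near $x_0$. All derivatives below are taken at $x_0$.

**Definition 3.1.** The second-order set-valued directional derivative $D^2_\Sigma F(x_0,u)$ is the set of those $d$ such that, along some scale in $\Sigma$,

$$F(x_0+t_ku)=F(x_0)+t_kF'u+s_kd+o(s_k).$$

For strictly differentiable $F$ and any $v_k\to v$, this equality is equivalent to

$$F(x_0+t_ku+s_kv_k)=F(x_0)+t_kF'u+s_k(d+F'v)+o(s_k). \tag{3.1}$$

So the derivative taken along the points $x_0+t_ku+s_kv_k$ is simply $D^2_\Sigma F(x_0,u)+F'v$.

**Definition 3.2.** Let $H=h^{-1}(0)$ and $x_0\in S\cap H$. The map $h$ is *(directionally metrically) subregular at $(x_0,u)$ with respect to $S$* if there are $\mu,\rho>0$ such that

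$$\operatorname{dist}(x,S\cap H)\le\mu\|h(x)\|\quad\text{for all } x=x_0+t\tilde u\in S \text{ with } 0<t<\rho,\ \tilde u\in B(u,\rho).$$

From now on $E=Y\times Z$, $G=(f,g):X\to E$ and $F=(G,h)$.

**Proposition 3.1.** *Let $F$ be strictly differentiable at $x_0\in S\cap H$, let $h'u=0$, and let $h$ be subregular at $(x_0,u)$ with respect to $S$. Then there is $\kappa>0$ with the following property. If*

$$d\in D^2_\Sigma F(x_0,u),\qquad v\in A^2_\Sigma(S,x_0,u),\qquad (e,b)=d+F'v\in E\times W,$$

*then, along a scale in $\Sigma$, there are $x_k\in S\cap H$ with $x_k\to x_0$ and*

$$G(x_k)=G(x_0)+t_kG'u+s_ke_k,\qquad \limsup_k\|e_k-e\|\le\kappa\|b\|. \tag{3.2}$$

*If $b=0$, then also $x_k=x_0+t_ku+s_kv+o(s_k)$.*

**Proof.** Take the scale that defines $d$, and points $\tilde x_k=x_0+t_ku+s_kv_k\in S$ with $v_k\to v$. By (3.1), $h(\tilde x_k)=s_kb+o(s_k)$. Subregularity gives $x_k\in S\cap H$ with $\|x_k-\tilde x_k\|\le\mu s_k\|b\|+o(s_k)$. If $\ell>0$ is a Lipschitz constant of $G$ near $x_0$, then (3.1) yields (3.2) with $\kappa=\ell\mu$. $\square$

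## 4. Second-order necessary optimality conditions

A feasible point $x_0$ is a *local weak solution* of (P) if no feasible $x$ near $x_0$ satisfies $f(x)-f(x_0)\in-\operatorname{int}C$. A direction $u$ is *critical* if

$$u\in T(S,x_0),\qquad f'u\in-C,\qquad g'u\in T(-K,g(x_0)),\qquad h'u=0.$$

We abbreviate $\mathcal A=A^2_\Sigma(-K,g(x_0),g'u)$.

**Theorem 4.1.** *Let $\operatorname{int}C$ and $\operatorname{int}K$ be nonempty, and let $x_0$ be a local weak solution of (P) at which $F=(f,g,h)$ is strictly differentiable. Let $u$ be critical and $h$ subregular at $(x_0,u)$ with respect to $S$. Then the following hold for $\Sigma=\Sigma_0$, for $\Sigma=\Sigma_1$, and for any other nonempty family of scales.*

(i) *For all $d\in D^2_\Sigma F(x_0,u)$ and $v\in A^2_\Sigma(S,x_0,u)$,*

$$d+F'v\notin\big(-\operatorname{int}\operatorname{cone}(C+f'u)\big)\times IT^2_\Sigma(-K,g(x_0),g'u)\times\{0\}.$$

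(ii) *For all convex sets $\Delta\subset D^2_\Sigma F(x_0,u)$ and $P\subset A^2_\Sigma(S,x_0,u)$, there is $\lambda=(c^*,k^*,h^*)\in Y^*\times Z^*\times W^*$ with $(c^*,k^*)\ne0$ such that*

$$c^*\in C^*,\qquad k^*\in N(-K,g(x_0)),\qquad \langle c^*,f'u\rangle=\langle k^*,g'u\rangle=0, \tag{4.1}$$

$$\langle\lambda,d+F'v\rangle\ge\sup_{a\in\mathcal A}\langle k^*,a\rangle\quad\text{for all } d\in\Delta,\ v\in P. \tag{4.2}$$

*If $S$ is convex, one may take $P=A^2_\Sigma(S,x_0,u)$ and require in addition that*

$$\langle\lambda,F'(x-x_0)\rangle\ge0\quad\text{for all } x\in S. \tag{4.3}$$

(iii) *Suppose that a dense convex cone in $Z\times W$ is generated by the union of*

$$\{(z+g'v-a,\ w+h'v):(y,z,w)\in\Delta,\ v\in P,\ a\in\mathcal A\},\qquad -T\big(T(-K,g(x_0)),g'u\big)\times\{0\},$$

*and, if $S$ is convex, $(g',h')\,T(T(S,x_0),u)$. Then $c^*\neq0$ for every nonzero $\lambda$ satisfying (4.1), (4.2) and, if $S$ is convex, (4.3).*

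**Proof.** (i) Suppose that $d+F'v=(y,z,0)$ lies in this set. Proposition 3.1 gives $x_k\in S\cap H$ satisfying (3.2) with $e_k=(y_k,z_k)\to(y,z)$. By the definition of $IT^2_\Sigma$, we have $g(x_k)\in-K$ for large $k$.

For a small $c_0\in\operatorname{int}C$, write $-y-c_0=\beta(c+f'u)$ with $\beta\ge0$ and $c\in C$. Then $y+\beta f'u\in-\operatorname{int}C$. So for large $k$,

$$f(x_k)-f(x_0)=(t_k-\beta s_k)f'u+s_k(y_k+\beta f'u)\in-\operatorname{int}C,$$

which contradicts optimality.

(ii) Suppose first that $\Delta$, $P$ and $\mathcal A$ are nonempty. Put

$$p=G'u,\qquad Q=(-C)\times(-K-g(x_0)).$$

The set $Q$ is convex, contains $0$ and has interior points, and $p\in T(Q,0)$. With $\kappa$ from Proposition 3.1, define

$$\Omega=\big\{(e,b)\in E\times W:\ \exists r>\kappa\|b\|\ \text{such that, along every scale in }\Sigma,\ \ t_kp+s_kB(e,r)\subset Q\ \text{ for large }k\big\}.$$

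This set is convex, because centres and radii can be averaged. It is open, because the radius $r-\|\tilde e-e\|$ serves for all $(\tilde e,\tilde b)$ near $(e,b)$.

*The set $\Omega$ does not meet $\Delta+F'P$.* At a common point $(e,b)$, the vectors $e_k$ in (3.2) would eventually lie in $B(e,r)$. Hence $G(x_k)-G(x_0)\in\operatorname{int}Q$ for large $k$. This says that $x_k$ is feasible and $f(x_k)-f(x_0)\in-\operatorname{int}C$, which is impossible.

Since $t_kf'u\in-C$, we have $\{0\}\times\mathcal A\subset A^2_\Sigma(Q,0,p)$. By Proposition 2.1, $\Omega$ therefore contains $\big((0,a)+\alpha m-\beta p,\ b\big)$ whenever

$$a\in\mathcal A,\qquad B(m,\delta)\subset Q,\qquad \alpha>0,\qquad\beta\ge0,\qquad\kappa\|b\|<\alpha\delta.$$

In particular $\Omega\neq\emptyset$. Separate $\Omega$ from the convex set $\Delta+F'P$. We obtain $\lambda=(e^*,h^*)\ne0$, with $e^*=(c^*,k^*)$, such that for all these parameters and all $d\in\Delta$, $v\in P$,

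$$\langle k^*,a\rangle+\alpha\langle e^*,m\rangle-\beta\langle e^*,p\rangle+\langle h^*,b\rangle\le\langle\lambda,d+F'v\rangle. \tag{4.4}$$

Every $b\in W$ is allowed once $\alpha$ is large. So $e^*=0$ would make $h^*$ bounded above on $W$, and hence zero. Thus $e^*\ne0$. Now put $b=0$ in (4.4).

- Letting $\alpha\to\infty$ gives $e^*\le0$ on $\operatorname{int}Q$, hence on $Q$. Thus $c^*\in C^*$ and $k^*\in N(-K,g(x_0))$.
- Letting $\beta\to\infty$ gives $\langle c^*,f'u\rangle+\langle k^*,g'u\rangle\ge0$. Both terms are nonpositive because $u$ is critical, so (4.1) holds.
- Taking $\beta=0$ and letting $\alpha\to0$ gives (4.2).

If $S$ is convex and $P=A^2_\Sigma(S,x_0,u)$, Proposition 2.1 allows us to replace $v$ by $v+\alpha(x-x_0)$ in (4.2), for any $x\in S$. Letting $\alpha\to\infty$ gives (4.3).

If one of $\Delta$, $P$, $\mathcal A$ is empty, then (4.2) is vacuous. The other assertions do not involve $\Sigma$, so we may change the scale. As $u$ is critical, (2.1) provides $t_k\to0^+$ with

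$$\varepsilon_k:=t_k^2+\operatorname{dist}(x_0+t_ku,S)+\operatorname{dist}(g(x_0)+t_kg'u,-K)+\|F(x_0+t_ku)-F(x_0)-t_kF'u\|=o(t_k).$$

Let $\Sigma$ consist of the single scale $(t_k,\sqrt{t_k\varepsilon_k})$. Then $\varepsilon_k=o(s_k)$, so each of $D^2_\Sigma F(x_0,u)$, $A^2_\Sigma(S,x_0,u)$ and $\mathcal A$ contains $0$. The case already proved applies.

(iii) Suppose $c^*=0$. Then $(k^*,h^*)$ is nonnegative on the first set by (4.2), on the second by (4.1), and on the third by (4.3) and $\langle\lambda,F'u\rangle=0$. Density gives $(k^*,h^*)=0$, contrary to $\lambda\neq0$. $\square$

**Remark 4.1.** (a) For $S=X$ and $\Delta=\{(y,z,w)\}$, conditions (4.3) and (4.2) become

$$c^*\circ f'+k^*\circ g'+h^*\circ h'=0,\qquad \langle c^*,y\rangle+\langle k^*,z\rangle+\langle h^*,w\rangle\ge\sup_{a\in\mathcal A}\langle k^*,a\rangle.$$

By (4.1) the supremum is nonpositive. For $\Sigma_0$ the set $\mathcal A$ is a cone, so the supremum is $0$ when $\mathcal A\neq\emptyset$. For $\Sigma_1$ it can be finite and negative, which is the envelope-like effect.

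(b) Taking $\Sigma$ to be a single scale covers second-order *contingent* vectors $v$ of $S$, provided $d$ and $v$ arise along the same scale.

(c) A regularity assumption on $h$ cannot be omitted. Let $S=X=W=\ell^2$, $K=Z$, $C=\mathbb R_+$, $h(\xi)=(\xi_n/n)_n$ and $f(\xi)=\sum_n\xi_n/n$. The only feasible point is $0$, but (4.1) and (4.3) force $\lambda=0$.

We next pass to assumptions on $h$ that do not involve $S$. Only part (ii) below uses further tools: the open mapping theorem and the Lyusternik–Graves theorem [3, Chapter 5]. The latter states that if $X$ and $W$ are Banach spaces, $h$ is strictly differentiable at $x_0\in H$ and $h'X=W$, then $\operatorname{dist}(x,H)\le\mu\|h(x)\|$ near $x_0$ for some $\mu>0$.

**Corollary 4.1.** *Retain the hypotheses of Theorem 4.1, except for subregularity with respect to $S$.*

(i) *Let $h$ be subregular at $(x_0,u)$ with respect to $X$. Then Theorem 4.1(i) holds for $v\in IT^2_\Sigma(S,x_0,u)$. If $S$ is convex with nonempty interior, Theorem 4.1(ii) holds with $\lambda\neq0$ in place of $(c^*,k^*)\ne0$.*

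(ii) *Let $X$ and $W$ be Banach spaces, $h'X$ closed, and $\Delta=\{d\}$ with $d\in D^2_\Sigma F(x_0,u)$. If $S$ is convex with nonempty interior, some $\lambda\ne0$ satisfies (4.1)–(4.3) with $P=A^2_\Sigma(S,x_0,u)$. For arbitrary $S$, if $\mathcal A\ne\emptyset$ and $P$ is a nonempty open convex subset of $IT^2_\Sigma(S,x_0,u)$, some $\lambda\neq0$ satisfies (4.1) and (4.2).*

**Proof.** (i) Use Proposition 3.1 with $X$ in place of $S$. If $b=0$ and $v\in IT^2_\Sigma(S,x_0,u)$, its last assertion gives $x_k\in S$ for large $k$. The proof of Theorem 4.1(i) then applies unchanged.

For the second claim, apply the theorem with $(g,\mathrm{id})$, $K\times(-S)$ and $X$ in place of $g$, $K$ and $S$. The identity contributes $0$ to the second-order derivative, and $\mathcal A$ becomes $\mathcal A\times A^2_\Sigma(S,x_0,u)$. We get an additional multiplier $s^*\in N(S,x_0)$, with $(c^*,k^*,s^*)\neq0$ and $\lambda\circ F'+s^*=0$. Hence $\lambda\ne0$, and substituting $s^*=-\lambda\circ F'$ gives (4.1)–(4.3).

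(ii) Write $d=(y,z,w)$. If $h'X\ne W$, take $\lambda=(0,0,h^*)$, where $h^*\neq0$ vanishes on $h'X$ and its sign is chosen so that $\langle h^*,w\rangle\ge0$.

If $h'X=W$, then $h$ is subregular with respect to $X$, and (i) settles the first claim. For the second, let $\Omega_0=\Omega\cap(E\times\{0\})$. Since the points $x_k$ lie in $S$ when $b=0$ and $v\in P$, the set $\Omega_0$ does not meet $d+F'P$. The convex set $\Omega_0-d-F'P$ is open, because $h'$ is an open map. Separating it from $0$ gives (4.4) with $b=0$, and hence (4.1) and (4.2). $\square$

The last example shows the envelope-like effect and the use of the conclusion $(c^*,k^*)\neq0$.

**Example 4.1.** Let $X=\mathbb R^2\times\ell^2$, with points $x=(x_1,x_2,\xi)$. Take $W=\ell^2$, $C=\mathbb R_+$ and

$$-K=\{z\in\mathbb R^2:z_2\ge z_1^2\},\qquad S=\{x:\xi_n\ge0\ \forall n,\ \|\xi\|\le2\xi_1\}.$$

For $\theta>0$, put

$$f(x)=x_2-\theta x_1^2\sin\ln|x_1|,\qquad g(x)=(x_1,x_2),\qquad h(x)=(\xi_n/n)_n,$$

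with $f(x)=x_2$ when $x_1=0$. The set $S$ has empty interior and the range of $h'$ is not closed. Nevertheless, $\operatorname{dist}(x,S\cap H)=\|\xi\|\le2\|h(x)\|$ on $S$, so $h$ is subregular with respect to $S$.

For $x_0=0$, $u=(1,0,0)$ and $\Sigma=\Sigma_1$, we have

$$D^2_\Sigma F(0,u)=[-2\theta,2\theta]\times\{0\}\times\{0\},\qquad \mathcal A=\{a:a_2\ge2\}.$$

Suppose that $0$ is a local solution, and apply Theorem 4.1(ii) with $d=(-2\theta,0,0)$. Condition (4.3) forces $k^*=(0,-c^*)$, so $c^*>0$. Then (4.2) with $v=0$ reads $-2\theta c^*\ge-2c^*$, that is, $\theta\le1$. Conversely, $0$ is a solution when $\theta\le1$, since $f(x)\ge(1-\theta)x_1^2$ on the feasible set.

A rule asserting only $\lambda\ne0$ gives no information here. The choice $c^*=0$, $k^*=0$, $h^*=(1,0,0,\dots)$ satisfies (4.1)–(4.3) for every $\theta$.
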